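\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Note on the Exact Confidence Level of the Gittins Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Russo showed that the Gittins index of a fixed Gaussian arm is within $o(1)$ of the $\gamma$-quantile of the posterior as the discount factor $\gamma$ tends to one. This note determines the posterior probability above the index up to a factor $1+o(1)$, with an explicit rate, uniformly in the prior and noise variances. For a fixed Gaussian arm, the index differs from a posterior expectile by a power of $1-\gamma$, and we find the exact exponent. The uniform asymptotics extend to every regular one-parameter exponential family with conjugate priors. The literal extension of Russo's theorem is false for Poisson rewards.
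\end{abstract}

\section{Introduction and Related Work}
In a discounted Bayesian bandit problem it is optimal to play the arm with the largest Gittins index \citep{gittins}. A Bayesian upper confidence bound algorithm \citep{kcg}, in the tradition of Lai and Robbins \citep{lairobbins}, plays the arm with the largest posterior quantile. Russo \citep{russo} connected the two rules by proving that a Gaussian arm with prior $N(\mu,\sigma^2)$ has index
\begin{equation}\label{eq:russo}
\mu+\sigma\Phi^{-1}(\gamma)+o(1)\qquad\text{as }\gamma\to1.
\end{equation}
This does not identify a confidence level, since it stays true if $1-\gamma$ is multiplied by any power of $\log(1/(1-\gamma))$. It also holds the prior fixed, while an algorithm evaluates the index at posteriors of very different precisions. Russo asks for a uniform version and for an extension to exponential families.

This note provides both, with sharp constants. Theorem~\ref{thm:gauss} gives the confidence level of the Gaussian index by one formula, valid whenever the horizon is long compared with the amount of data already seen. Theorem~\ref{thm:fixed} treats the setting of \eqref{eq:russo} and reaches an error that is a power of $1-\gamma$. Theorem~\ref{thm:family} covers exponential families.

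The sharpest earlier results we know concern two extreme regimes. Chang and Lai \citep{changlai} expanded the index of a Brownian arm up to the constant term, and used this to design asymptotically optimal rules for exponential families. Brezzi and Lai \citep{brezzilai} built closed-form approximations on that expansion. Yao \citep{yao} added a correction for discrete time, which he justifies heuristically. For a fixed prior, Lattimore \citep{lattimore} determined the tail level of the finite-horizon Gaussian index up to a constant factor. He also proved a uniform lower bound on that index, whose two branches have the orders of the two regimes. Theorem~\ref{thm:gauss} gives the exact constant in both regimes and throughout the transition between them, and it holds for the finite-horizon index too.

Several ingredients are borrowed. The expectile in Theorem~\ref{thm:fixed} is the one-step optimistic Gittins index of Gutin and Farias \citep{gutin}, which also supplies the upper bound in \citep{russo}. Our constants are the $L$-numbers of Lorden \citep{lorden77} and, for Gaussian rewards, the overshoot function of Siegmund \citep{siegmund}. Lemma~\ref{lem:two} is a discounted counterpart of the role that $L$-numbers play in sequential testing. Ladder variables were used to compute the indices of L\'evy processes by Kaspi and Mandelbaum \citep{kaspi}.

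\section{Formulation and Main Results}
Given $\theta$, an arm produces independent rewards $R_1,R_2,\ldots$ with law $e^{\theta x-\psi(\theta)}\rho(dx)$. We assume the family is \emph{regular}: $\rho$ is not a point mass, and the full natural parameter space $\Theta$ is an open interval. The mean reward $m(\theta)=\psi'(\theta)$ increases to $b\le\infty$, the right endpoint of the support of $\rho$. Beliefs are conjugate,
\[
\pi(d\theta)\propto e^{n(\mu\theta-\psi(\theta))}\,d\theta,\qquad n>0,\quad \mu\in m(\Theta).
\]
Here $\mu$ is the expected reward and $n$ is an effective sample size, which grows by one with each play. For Gaussian rewards with noise variance $\sigma_W^2$ and an $N(\mu,\sigma^2)$ prior on the mean, $n=\sigma_W^2/\sigma^2$.

As in \citep{weber,russo}, an agent pays a tax $\lambda$ per play and retires after $\tau$ plays, where $\tau\in\{1,2,\ldots,\infty\}$ is a stopping time. Her optimal value is
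\[
V(\lambda)=\sup_{\tau}\int (m(\theta)-\lambda)N_\tau(\theta)\,\pi(d\theta),
\qquad N_\tau(\theta)=\E_\theta\sum_{t=0}^{\tau-1}\gamma^t .
\]
The function $V$ is continuous and strictly decreasing. Its zero $\lambda_\gamma\in[\mu,b)$ is the Gittins index. We write
\[
T=\frac1{1-\gamma},\qquad \bar n=\max\{n,1\},\qquad H=\frac{T}{\bar n},\qquad G(\lambda)=\int(m-\lambda)^+\,d\pi .
\]

To see what to expect, suppose the tax is far in the tail of the prior. Nearly all losses then come from arms with mean close to $\mu$, and nearly all gains come from arms with mean just above $\lambda$. The agent is in effect testing two simple hypotheses. She gains about $T\,G(\lambda)$ times the probability of never abandoning a good arm, and loses about $\lambda-\mu$ times the expected number of plays of a typical arm. The best ratio of this probability to this expectation is Lorden's number
\[
L(\theta,\theta')=\exp\Big\{-\sum_{k\ge1}\frac{e_k(\theta,\theta')}{k}\Big\},
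\]
where $1-e_k(\theta,\theta')$ is the total variation distance between the laws of $(R_1,\ldots,R_k)$ under $\theta$ and $\theta'$. For Gaussian means that are $x$ noise standard deviations apart, $L=x^2\nu(x)/2$, where
\[
\nu(x)=\frac{2}{x^2}\exp\Big\{-2\sum_{k\ge1}\frac{\Phi(-x\sqrt k/2)}{k}\Big\}
\]
and $\Phi$ is the standard normal CDF. Clearly $\nu(x)\sim2/x^2$ as $x\to\infty$, and it is known that $\nu(0+)=1$ \citep{siegmund}.

\begin{thm}\label{thm:gauss}
There are absolute constants $C$ and $H_0$ such that, for every Gaussian arm and discount factor with $H\ge H_0$, the standardized index $z=(\lambda_\gamma-\mu)/\sigma$ satisfies
\begin{equation}\label{eq:level}
1-\Phi(z)=\frac{2n(1-\gamma)}{\nu(z/\sqrt n)}\,(1+\varepsilon),\qquad |\varepsilon|\le\frac{C}{\log H}.
\end{equation}
Moreover, with the explicit level $\alpha=2n(1-\gamma)\big/\nu\big(\sqrt{2\log(H)/n}\big)$,
\begin{equation}\label{eq:explicit}
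\big|\lambda_\gamma-\mu-\sigma\Phi^{-1}(1-\alpha)\big|\le C\sigma\,\frac{\log\log H}{(\log H)^{3/2}} .
\end{equation}
\end{thm}

\begin{remark}
For fixed $n$, \eqref{eq:level} gives $1-\Phi(z)\sim 2(1-\gamma)\log T$, so
\[
z^2=2\log T-3\log\log T-\log(16\pi)+o(1).
\]
The error term in \eqref{eq:russo} is therefore $-\sigma(\log(2\log T)+o(1))/\sqrt{2\log T}$. If instead $H\to\infty$ and $n/\log H\to\infty$, then $1-\Phi(z)\sim2n(1-\gamma)$ and
\[
z^2=2\log H-\log\log H-\log(16\pi)+o(1),
\]
which agrees with the Brownian expansion of \citep{changlai}. The transition occurs when $n$ is of order $\log T$, the scale on which suboptimal arms are typically sampled.
\end{remark}

For a fixed arm one can be much more accurate. Let $\bar\lambda_\gamma$ solve $\lambda-\mu=\gamma T\,G(\lambda)$. This is the index of an arm whose mean is revealed by a single play. It is also the expectile of the mean reward at level $1/(2-\gamma)$.

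\begin{thm}\label{thm:fixed}
For a fixed Gaussian arm, as $\gamma\to1$,
\[
\bar\lambda_\gamma-\lambda_\gamma=(1-\gamma)^{\beta+o(1)},\qquad \beta=\big(\sqrt{n+1}-\sqrt n\big)^2 .
\]
\end{thm}

General families need one more factor, which matters only if the largest possible reward is an atom. Put $q(\theta)=\Prob_\theta(R_1=b)$. If $q\equiv0$, set $\omega=1$. Otherwise set
\[
\omega=\frac{\int g\,d\pi}{g(m^{-1}(\mu))},\qquad g(\theta)=\frac{b-m(\theta)}{1-q(\theta)}=\E_\theta[\,b-R_1\mid R_1<b\,].
\]
Thus $\omega=1$ for Gaussian, Poisson, gamma and Bernoulli rewards.

\begin{thm}\label{thm:family}
Fix a regular family, a compact set $\mathcal M\subset m(\Theta)$ and $n_0>0$. Write $\mu=m(\theta_0)$ and $\lambda_\gamma=m(\eta)$. As $n(1-\gamma)\to0$, uniformly over $\mu\in\mathcal M$ and $n\ge n_0$, we have $\pi(m>\lambda_\gamma)\to0$ and
\begin{equation}\label{eq:family}
G(\lambda_\gamma)\sim(1-\gamma)\,\frac{\omega\,(\lambda_\gamma-\mu)}{L(\theta_0,\eta)} .
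\end{equation}
If in addition $\eta$ stays in a compact subset of $\Theta$, then
\begin{equation}\label{eq:familylevel}
\pi(m>\lambda_\gamma)\sim n(1-\gamma)\,\frac{(\lambda_\gamma-\mu)^2}{\psi''(\eta)\,L(\theta_0,\eta)} .
\end{equation}
In particular, when $n/\log T\to\infty$, we have $\pi(m>\lambda_\gamma)\sim2n(1-\gamma)$ for every family.
\end{thm}

\begin{remark}
For a fixed prior, the proof shows that $L(\theta_0,\eta)\to1-q(\theta_0)$. With Poisson rewards the prior on the mean is gamma with rate $n$, and \eqref{eq:family} gives $\pi(m>\lambda_\gamma)\sim(1-\gamma)\log T$. The $\gamma$-quantile then exceeds the index by $n^{-1}\log\log T+o(1)$, which diverges. With Bernoulli rewards and a ${\rm Beta}(a_1,a_2)$ prior, \eqref{eq:family} reads $G(\lambda_\gamma)\sim1-\gamma$. The tail level is then of order $(1-\gamma)^{a_2/(a_2+1)}$. This last setting, with a fixed prior, goes back to Kelly \citep{kelly}.
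\end{remark}

\begin{remark}\label{rem:finite}
Theorems~\ref{thm:gauss} and~\ref{thm:family} also hold for the undiscounted index with integer horizon $T$, defined by $N_\tau(\theta)=\E_\theta[\tau\wedge T]$, with $1/T$ in place of $1-\gamma$. See Appendix~\ref{app:finite}.
\end{remark}

\section{Analysis}
We prove an upper and a lower bound for any regular family, and then evaluate them. Throughout, $\mu\in\mathcal M$. The positive constants $c$ and $C$ may change from line to line. They depend only on the family and $\mathcal M$ unless stated otherwise.

\subsection{Technical Preliminaries}
\paragraph{The prior.} For a tax $\lambda=m(\eta)\in(\mu,b)$, write $G=G(\lambda)$ and
\[
\Delta=\lambda-\mu,\qquad \delta=\eta-\theta_0,\qquad I(\theta)=\psi(\theta)-\psi(\theta_0)-\mu(\theta-\theta_0),\qquad \ell=nI(\eta).
\]
The prior density is $e^{-nI}/Z$ for a normalizing constant $Z$. The function $I$ is convex with $I'=m-\mu$, so $\ell\le n\delta\Delta$. By regularity, $I\to\infty$ at both ends of $\Theta$. Hence
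\begin{equation}\label{eq:prior}
\int(m-\mu)^+d\pi=\int(\mu-m)^+d\pi=\frac1{nZ},\qquad \pi(\theta>\theta_1)\le e^{-nI(\theta_1)}\quad(\theta_1\ge\theta_0).
\end{equation}
The tail bound uses $I(\theta_1+x)\ge I(\theta_1)+I(\theta_0+x)$ for $x\ge0$. Since $I'\le\Delta$ on $[\theta_0,\eta]$, we also have $Z\ge(1-e^{-\ell})/(n\Delta)$. Put $w(\theta)=\max\{\Delta,\lambda-m(\theta)\}$. For $\ell\ge1$ it follows that
\begin{equation}\label{eq:w}
\int w\,d\pi=\Delta+\frac1{nZ}\le3\Delta .
\end{equation}
Gains are weighted by the probability measure $d\pi^+=(m-\lambda)^+d\pi/G$. For $\theta>\eta$ let $u=n(I(\theta)-I(\eta))$. Under $\pi^+$, the variable $u$ has density on $(0,\infty)$ proportional to
\begin{equation}\label{eq:u}
h(u)e^{-u},\qquad\text{where } h(u)=\frac{m(\theta)-\lambda}{m(\theta)-\mu}\text{ is increasing.}
\end{equation}

\paragraph{Ladder times.} Let $S_k=R_1+\cdots+R_k$ and $\tau(s)=\inf\{k\ge1:S_k\le sk\}$. The Sparre Andersen identity \citep[Section XII.7]{feller} states that, for $0<\zeta<1$,
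\begin{equation}\label{eq:SA}
\sum_{t\ge0}\zeta^t\,\Prob_\theta(\tau(s)>t)=\exp\Big\{\sum_{k\ge1}\frac{\zeta^k}{k}\Prob_\theta(S_k>sk)\Big\}.
\end{equation}
Letting $\zeta\uparrow1$, with or without first multiplying by $1-\zeta$, gives
\begin{equation}\label{eq:ladder}
\log\Prob_\theta(\tau(s)=\infty)=-\sum_{k\ge1}\frac{\Prob_\theta(S_k\le sk)}{k},\qquad
\log\E_\theta\tau(s)=\sum_{k\ge1}\frac{\Prob_\theta(S_k>sk)}{k}.
\end{equation}
For $\theta<\theta'$, call $s=(\psi(\theta')-\psi(\theta))/(\theta'-\theta)$ the \emph{slope} of the pair. The likelihood ratio of $\theta'$ to $\theta$ is $\Lambda_k=e^{(\theta'-\theta)(S_k-sk)}$. Using $\min\{x,y\}\le\sqrt{xy}$, we get
\begin{equation}\label{eq:ek}
e_k(\theta,\theta')=\Prob_\theta(S_k>sk)+\Prob_{\theta'}(S_k\le sk)\le e^{-kB},
\end{equation}
where $B=B(\theta,\theta')=\tfrac12\psi(\theta)+\tfrac12\psi(\theta')-\psi(\tfrac{\theta+\theta'}2)$ increases in $\theta'$. Define $L_\gamma=\exp\{-\sum_k\gamma^ke_k/k\}\le1$. Since $1-\gamma^k\le k(1-\gamma)$ and $\sum_ke_k\le1/B$,
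\begin{equation}\label{eq:Lgamma}
1-e^{-B}\le L\le L_\gamma\le L\,e^{(1-\gamma)/B}.
\end{equation}

Let $\tau_1$ be the ladder time for the slope of the pair $(\theta_0,\eta)$. Put $p=\Prob_\eta(\tau_1=\infty)$ and $L_0=L(\theta_0,\eta)$. By \eqref{eq:ladder} and \eqref{eq:ek},
\begin{equation}\label{eq:ratio}
p=L_0\,\E_{\theta_0}\tau_1 .
\end{equation}
The rewards, and therefore $\tau_1$, are stochastically increasing in $\theta$. We claim that
\begin{equation}\label{eq:trunc}
\E_\theta[\tau_1\wedge M]\le2e^2Mp\qquad\text{for }\theta\le\eta\text{ and integers }M\ge1/B(\theta_0,\eta).
\end{equation}
Indeed, take $\zeta=M/(M+1)$, so that $\zeta^t\ge1/e$ for $t\le M$. Then \eqref{eq:SA} bounds $\E_\eta[\tau_1\wedge M]$ by
\[
e(M+1)\exp\Big\{-\sum_{k\ge1}\frac{\zeta^k}{k}\Prob_\eta(S_k\le sk)\Big\}\le e(M+1)\,p\,e^{(1-\zeta)/B(\theta_0,\eta)} .
\]

\subsection{Upper Bound on the Gittins Index}
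The first lemma limits how much more often any policy can play a good arm than a bad one.

\begin{lemma}\label{lem:two}
For $\theta<\theta'$ and every stopping time $\tau\ge1$, we have $N_\tau(\theta')\le T\,L_\gamma(\theta,\theta')\,N_\tau(\theta)$.
\end{lemma}
\begin{proof}
Let $\kappa=\sup_\tau N_\tau(\theta')/N_\tau(\theta)$. For $x>0$ define
\[
W(x)=\sup_\tau\big\{xN_\tau(\theta')-\kappa N_\tau(\theta)\big\}=\sup_\tau\E_\theta\sum_{t<\tau}\gamma^t(x\Lambda_t-\kappa).
\]
Since $1\le N_\tau\le T$, the function $W$ is strictly increasing, $W(1)=0$ and $W(x)\le Tx$. Its Bellman equation is therefore
\[
W(x)=x-\kappa+\gamma\,\E_\theta[W(x\Lambda_1)^+]=x-\kappa+\gamma\,\E_\theta[W(x\Lambda_1);\,x\Lambda_1>1].
\]
Iterate this $j$ times from $x=1$. The remainder lies in $[0,\gamma^jT]$, so $\tau^*=\inf\{k\ge1:\Lambda_k\le1\}$ satisfies $N_{\tau^*}(\theta')=\kappa N_{\tau^*}(\theta)$. This is the ladder time for the slope of $(\theta,\theta')$. By \eqref{eq:SA} and \eqref{eq:ek}, $\kappa=\exp\{\sum_k\gamma^k(1-e_k)/k\}=TL_\gamma$.
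\end{proof}

\begin{lemma}\label{lem:upper}
At the tax $\lambda=\lambda_\gamma$,
\[
T\,G\int\frac{d\pi^+}{D}\ge1,\qquad\text{where}\quad D(\theta')=\int_{\theta<\eta}\frac{\lambda-m(\theta)}{L_\gamma(\theta,\theta')}\,\pi(d\theta).
\]
In particular, $TG\ge\Delta$.
\end{lemma}
\begin{proof}
The loss of a policy is $\mathcal L_\tau=\int(\lambda-m)^+N_\tau\,d\pi\ge\int(\lambda-m)^+d\pi>0$. Lemma~\ref{lem:two} gives $N_\tau(\theta')\le T\mathcal L_\tau/D(\theta')$ for $\theta'>\eta$. So the policy has value at most $\mathcal L_\tau\,(TG\int D^{-1}d\pi^+-1)$. If the claim failed, $V(\lambda_\gamma)$ would be negative. Finally, $L_\gamma\le1$ gives $D\ge\Delta$.
\end{proof}

\subsection{Lower Bound on the Gittins Index}
We use a policy with two stages. During the first $M$ plays the agent retires at time $\tau_1$. If she is still playing after that, she starts a new account with capital $A$ and continues until her net losses exceed it. The second stage is distributed as
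\[
\tau_2=\inf\{k\ge1:\lambda k-S_k>A\}.
\]
Its cost on a bad arm is $A$ plus an overshoot, however close $m(\theta)$ is to $\lambda$. The next lemma makes this precise and is proved in Appendix~\ref{app:overshoot}.

\begin{lemma}\label{lem:overshoot}
For $A\ge0$ and $\theta<\eta$, we have $(\lambda-m(\theta))\,\E_\theta\tau_2\le\big(A+C(1+\Delta)\big)\,w(\theta)/\Delta$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Suppose $\lambda\ge\lambda_\gamma$ and $\ell\ge1$. For every $K>2$ and integer $M\ge0$,
\begin{equation}\label{eq:lower}
\Big(1-\frac2K\Big)\Prob_\eta(\tau_1>M)\,TG\le\int_{\theta<\eta}\Big\{(\lambda-m)\,\E_\theta[\tau_1\wedge M]+CK\bar n\,w\,\Prob_\theta(\tau_1>M)\Big\}d\pi .
\end{equation}
In particular, $HG\le C\Delta$.
\end{lemma}
\begin{proof}
Use the policy above with $A=K\bar n\Delta$. Since $V(\lambda)\le0$, its gain on $\{\theta>\eta\}$ is at most its loss on $\{\theta<\eta\}$.

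We first bound the loss. If $\delta\le1$ then $n\Delta\ge\ell\ge1$, and if $\delta>1$ then $\Delta\ge c$. So $1+\Delta\le CA$, and by Lemma~\ref{lem:overshoot} the second stage costs at most $CK\bar n\,w(\theta)$ once it is reached. Ignoring discounting, the loss is at most the right side of \eqref{eq:lower}.

For the gain, fix $\theta>\eta$ and put $r=\min\{u,1\}/(n\Delta)\le\delta$, so that $\theta-r>\theta_0$. Then
\[
\log\E_\theta e^{r(\lambda-R_1)}=r\Delta+I(\theta-r)-I(\theta)\le0 .
\]
If $\theta-r\ge\eta$, this holds because $I'\ge\Delta$ beyond $\eta$. Otherwise it holds because $I(\theta)-I(\theta-r)\ge u/n\ge r\Delta$. The maximal inequality for the supermartingale $e^{r(\lambda k-S_k)}$ now gives
\[
\Prob_\theta(\tau_2<\infty)\le e^{-rA}\le e^{-K\min\{u,1\}} .
\]
By \eqref{eq:u}, $u$ is stochastically larger under $\pi^+$ than a standard exponential variable. So the $\pi^+$-average of this bound is at most $(1+K)^{-1}+e^{-K}\le2/K$. Since $N_\tau(\theta)\ge T\,\Prob_\eta(\tau_1>M)\,\Prob_\theta(\tau_2=\infty)$, the gain is at least the left side of \eqref{eq:lower}.

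For the last claim, take $M=0$ and $K=4$ and use \eqref{eq:w}.
\end{proof}

\subsection{Gaussian Rewards: Proof of Theorem~\ref{thm:gauss}}
The index is equivariant under shifts and positive scalings of the rewards, so take $\mu=0$ and $\sigma_W=1$. All constants are then absolute. We have $m(\theta)=\theta$, $\sigma=n^{-1/2}$ and $B(\theta,\theta')=(\theta'-\theta)^2/8$. A tax $x\sigma$ has $\ell=x^2/2$ and $G=\sigma\Psi(x)$, where
\begin{equation}\label{eq:mills}
\Psi(x)=\phi(x)-x(1-\Phi(x))=\frac{1-\Phi(x)}{x}\big(1+O(x^{-2})\big)\quad\text{as }x\to\infty
\end{equation}
and $\phi=\Phi'$. The last claim of Lemma~\ref{lem:lower}, with $x=\max\{z,\sqrt2\}$, gives $H\Psi(x)\le Cx$. Hence $z^2\ge\log H$ when $H_0$ is large. From now on the tax is $\lambda_\gamma=\Delta=z\sigma$.

Let $f(x)=\sum_k\Phi(-x\sqrt k/2)/k$. Then $L(\theta,\theta')=e^{-2f(\theta'-\theta)}$, and $\E_\theta\tau_1=e^{f(\Delta-2\theta)}$ for $\theta<\Delta/2$. Termwise differentiation gives
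\begin{align*}
0\le-xf'(x)&=\sum_{k\ge1}\frac{x\,\phi(x\sqrt k/2)}{2\sqrt k}\le\int_0^\infty\frac{x\,\phi(x\sqrt t/2)}{2\sqrt t}\,dt=1,\\
0\le x^2f''(x)&=\sum_{k\ge1}\frac{x^3\sqrt k}{8}\,\phi(x\sqrt k/2)\le Cx^2\sum_{k\ge1}e^{-kx^2/16}\le C .
\end{align*}
Thus $d\log\nu/d\log x\in[-2,0]$, and $\nu\le1$. Also, with $a=-\Delta f'(\Delta)\in[0,1]$,
\begin{equation}\label{eq:taylor}
f(\Delta(1-\xi))=f(\Delta)+a\xi+O(\xi^2)\qquad\text{for }|\xi|\le\tfrac12 .
\end{equation}
Write $\theta=\Delta\xi$, so that $\xi\sim N(0,z^{-2})$ under $\pi$.

\paragraph{Evaluating the upper bound.} Let $\theta'=\Delta(1+y)$ with $y>0$, and let $|\xi|\le1/2$. Then $(1-\gamma)/B(\theta,\theta')\le32n(1-\gamma)/z^2\le32/z^2$. Because $\nu$ is nonincreasing, $L(\theta,\theta')\le(1+2y)^2L(\theta,\Delta)$. So \eqref{eq:Lgamma} and \eqref{eq:taylor} give
\[
L_\gamma(\theta,\theta')\le(1+2y)^2L_0\exp\{-2a\xi+C\xi^2+32z^{-2}\}.
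\]
Restrict the integral defining $D$ to $|\xi|\le1/2$. The terms linear in $\xi$ integrate to zero, so
\[
D(\theta')\ge(1-Cz^{-2})\frac{\Delta}{(1+2y)^2L_0}.
\]
Under $\pi^+$, the density of $y$ is proportional to $ye^{-z^2y}e^{-z^2y^2/2}$. So $y$ is stochastically smaller than a gamma variable with shape $2$ and rate $z^2$, and $\int(1+2y)^2d\pi^+\le1+Cz^{-2}$. Lemma~\ref{lem:upper} yields
\begin{equation}\label{eq:g1}
TGL_0\ge(1-Cz^{-2})\Delta .
\end{equation}

\paragraph{Evaluating the lower bound.} In Lemma~\ref{lem:lower} take $K=z^2$ and $M=\lceil z^4\bar n\rceil$. Since $M\,\Prob_\theta(\tau_1>M)\le\E_\theta[\tau_1\wedge M]$, the integrand in \eqref{eq:lower} is at most
\[
\Delta\big(1-\xi+Cz^{-2}(1+|\xi|)\big)\,\E_\theta[\tau_1\wedge M].
\]
We split the integral into three ranges.
\begin{itemize}
\item For $|\xi|\le1/4$, \eqref{eq:taylor} gives $\E_\theta\tau_1=(1+2a\xi+O(\xi^2))\E_0\tau_1$. This range contributes at most $(1+Cz^{-2})\Delta\,\E_0\tau_1$.
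\item For $\xi<-1/4$, we have $\E_\theta\tau_1\le\E_0\tau_1$. This range contributes at most $Ce^{-z^2/32}\Delta\,\E_0\tau_1$.
\item For $1/4<\xi<1$, the bound \eqref{eq:trunc} applies because $M\Delta^2/8\ge1$. By \eqref{eq:ratio}, this range contributes at most $CML_0e^{-z^2/32}\Delta\,\E_0\tau_1$. Here $ML_0\le2z^6$, since $L_0\le\min\{1,z^2/n\}$.
\end{itemize}
As $\Prob_\eta(\tau_1>M)\ge p=L_0\,\E_0\tau_1$, we obtain
\begin{equation}\label{eq:g2}
TGL_0\le(1+Cz^{-2})\Delta .
\end{equation}

\paragraph{Conclusion.} Substitute $L_0=z^2\nu(z/\sqrt n)/(2n)$ and \eqref{eq:mills} into \eqref{eq:g1} and \eqref{eq:g2}. Since $z^2\ge\log H$, this proves \eqref{eq:level}.

Next, $\nu(x)\asymp\min\{1,x^{-2}\}$, so \eqref{eq:level} gives $c/H\le1-\Phi(z)\le Cz^2/H$. Hence $z^2=2\log H+O(\log\log H)$. Because $\log\nu$ is Lipschitz in $\log x$, it follows that
\[
\log\frac{1-\Phi(z)}{\alpha}=O\Big(\frac{\log\log H}{\log H}\Big).
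\]
The derivative of $-\log(1-\Phi(x))$ is at least $x$, which gives \eqref{eq:explicit}. \qed

\subsection{A Fixed Gaussian Arm: Proof of Theorem~\ref{thm:fixed}}
Keep the same normalization, and let $\bar V(\lambda)=-\lambda+\gamma TG(\lambda)$, whose zero is $\bar\lambda_\gamma$. At $\lambda=\lambda_\gamma$ we have $V(\lambda)=0$, so
\begin{equation}\label{eq:regret}
\bar V(\lambda)=\bar V(\lambda)-V(\lambda)=\inf_\tau\E\Big[(\theta-\lambda)^+\sum_{t\ge\tau}\gamma^t+(\lambda-\theta)^+\sum_{1\le t<\tau}\gamma^t\Big]\ge0 .
\end{equation}
Call the quantity in brackets the regret. By Theorem~\ref{thm:gauss}, $z^2\sim2\log T$. On $[\lambda_\gamma,\bar\lambda_\gamma]$ we therefore have $1\le-\bar V'\le1+T(1-\Phi(z))=T^{o(1)}$. So it suffices to show that \eqref{eq:regret} equals $T^{-\beta+o(1)}$.

Let $v=\sqrt{n/(n+1)}$, so that $\beta=(1-v)^2/(1-v^2)<1$. After one play the posterior is $N(\mu_1,v^2\sigma^2)$, where $\mu_1\sim N(0,(1-v^2)\sigma^2)$. Write $\mu_1=\lambda(1-vy)$. Then $G_1:=\E[(\theta-\lambda)^+\mid R_1]=v\sigma\Psi(zy)$, and $y$ has density
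\[
\frac{vz}{\sqrt{2\pi(1-v^2)}}\exp\Big\{-\frac{z^2}{2}\cdot\frac{(1-vy)^2}{1-v^2}\Big\}.
\]

\paragraph{Every policy has regret at least $T^{-\beta+o(1)}$.} Given $R_1$, retiring at once has expected regret $\gamma TG_1$. Playing again has expected regret at least $\gamma(\lambda-\mu_1)=\gamma\lambda vy$. Fix a small $\epsilon>0$. On the event $y\in[1-2\epsilon,1-\epsilon]$, both quantities exceed $1$ for large $T$. This event has probability $T^{-\beta-O(\epsilon)+o(1)}$, and $\epsilon$ is arbitrary.

\paragraph{A matching policy.} Retire after one play if $y\ge1$. We have $\Psi(x)\le e^{-x^2/2}$ for $x\ge0$, and
\[
y^2+\frac{(1-vy)^2}{1-v^2}=1+\frac{(y-v)^2}{1-v^2}.
\]
So this event contributes at most $T\,\E[G_1;y\ge1]\le Te^{-(1+\beta)z^2/2}\,T^{o(1)}=T^{-\beta+o(1)}$.

The event $y<1$ has probability $T^{-\beta+o(1)}$. On it, retire at the first $k$ for which the net loss from the next $k$ plays exceeds $2\sqrt{k\log T}$.

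If $\theta\ge\lambda$, each $k$ triggers retirement with probability at most $T^{-2}$. Then $\sum_{t\ge\tau}\gamma^t$ has conditional mean at most $\sum_k\gamma^kT\cdot T^{-2}\le1$. This case contributes at most $G=T^{-1+o(1)}$.

If $x=\lambda-\theta>0$, the agent survives step $k\ge16x^{-2}\log T$ with probability at most $e^{-kx^2/8}$. Her conditional expected regret is thus at most $x\min\{T,\,C(1+x^{-2}\log T)\}$. Given $R_1$ with $y<1$, the density of $x$ is bounded by a constant depending on $n$, and $x^+$ has mean at most $\lambda+\sigma$. Splitting the integral at $x=1/T$ and $x=1$ shows that the expected regret given $R_1$ is $O(\log^2T)$. This case contributes at most $T^{-\beta+o(1)}$. \qed

\subsection{Exponential Families: Proof of Theorem~\ref{thm:family}}
It suffices to consider a sequence of problems with $n(1-\gamma)\to0$, and we may pass to subsequences. Then $H\to\infty$ and $\gamma\to1$, and we may assume that $\theta_0$ converges. Constants may now also depend on $n_0$, and on a compact set containing $\eta$ when there is one. We have $I(\theta)\le C(\theta-\theta_0)^2$ near $\theta_0$, and $I(\theta)\ge c\min\{(\theta-\theta_0)^2,|\theta-\theta_0|\}$ everywhere. So $Z\asymp n^{-1/2}$.

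We first show that $\ell\to\infty$ at the index. Otherwise, along a subsequence, there are taxes $\lambda\ge\lambda_\gamma$ for which $\ell$ equals a fixed $\ell_0\ge1$. For these taxes $\eta$ stays in a compact set, and $\delta\asymp\Delta\asymp n^{-1/2}$. An interval $[\eta+c\delta,\eta+2c\delta]$ then has prior mass bounded below, so $G/\Delta$ is bounded below. This contradicts $HG\le C\Delta$.

From now on $\lambda=\lambda_\gamma$. By \eqref{eq:prior}, $\pi(m>\lambda)\le e^{-\ell}\to0$. There are two cases.

\paragraph{Case 1: $\eta$ stays in a compact subset of $\Theta$.} Here $\Delta\asymp\delta$, $B(\theta_0,\eta)\asymp\delta^2$ and $\ell\asymp n\delta^2$, so $n\to\infty$. By \eqref{eq:prior}, $\int|m-\mu|\,d\pi=O(n^{-1/2})=o(\Delta)$. Hence $\int w\,d\pi\sim\Delta$, and $\pi(|\theta-\theta_0|\le\epsilon\delta)\to1$ for each $\epsilon>0$. Also $\omega\to1$, because $g$ is continuous, positive and at most $C(1+|m-\mu|)$.

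Pinsker's inequality gives $1-e_k(\theta,\theta')\le C\sqrt k\,|\theta'-\theta|$ on compact sets. Summing $e_k/k$ over $k\le|\theta'-\theta|^{-2}$ shows that
\begin{equation}\label{eq:Lupper}
L(\theta,\theta')\le C(\theta'-\theta)^2 .
\end{equation}
Since $L\le1$, this holds for $\theta$ in a compact set and all $\theta'$. Together with \eqref{eq:Lgamma}, it gives $L_0\asymp\delta^2$.

Next, let $\epsilon$ be small, $|\theta-\theta_0|\le\epsilon\delta$ and $|\theta'-\eta|\le\epsilon\delta$. We claim that
\begin{equation}\label{eq:stable}
\Big|\log\frac{L(\theta,\theta')}{L_0}\Big|+\Big|\log\frac{\E_\theta\tau_1}{\E_{\theta_0}\tau_1}\Big|\le C\sqrt\epsilon .
\end{equation}
Let $s$ be the slope of $(\theta_0,\eta)$. Moving from $(\theta_0,\eta)$ to $(\theta,\theta')$ changes each of $e_k$ and $\Prob(S_k>sk)$ by at most $C\epsilon\delta\sqrt k$, by Pinsker's inequality. Before and after the move, both are at most $e^{-ck\delta^2}$. This follows from \eqref{eq:ek} for the first, and from Chernoff's bound and $s-\mu=I(\eta)/\delta\ge c\delta$ for the second. The geometric mean of the two estimates bounds the left side of \eqref{eq:stable} by $C\sqrt{\epsilon\delta}\sum_kk^{-3/4}e^{-ck\delta^2}\le C\sqrt\epsilon$.

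We also need the law \eqref{eq:u}. For $\theta'>\eta$, convexity gives $\theta'-\eta\le u/(n\Delta)\le u\delta/\ell$. For fixed $u$, it follows that $m(\theta')-\mu\sim\Delta$ and $\theta'-\eta\sim u/(n\Delta)$, and so
\[
h(u)\sim\frac{\psi''(\eta)\,u}{n\Delta^2}.
\]
Moreover $h(u)\le Cu/(n\Delta^2)$ for all $u$. If $\theta'-\eta\le c$, this follows from the local Lipschitz property of $m$. Otherwise $u/(n\Delta)\ge c$, and it follows from $h\le1$. By dominated convergence, $u$ has bounded moments of each order under $\pi^+$, and
\begin{equation}\label{eq:excess}
\frac{G}{\pi(m>\lambda)}=\Delta\,\frac{\int_0^\infty he^{-u}du}{\int_0^\infty(1-h)e^{-u}du}\sim\frac{\psi''(\eta)}{n\Delta}.
\end{equation}

Now apply Lemma~\ref{lem:upper}, restricting the integral defining $D$ to $|\theta-\theta_0|\le\epsilon\delta$. There $L_\gamma\sim L$ uniformly by \eqref{eq:Lgamma}, because $(1-\gamma)/\delta^2\to0$. For $u\le\epsilon\ell$, \eqref{eq:stable} gives $1/D\le(1+C\sqrt\epsilon+o(1))L_0/\Delta$. For $u>\epsilon\ell$, \eqref{eq:Lupper} gives $1/D\le C(1+u/\ell)^2L_0/\Delta$, so this range contributes $o(L_0/\Delta)$ to $\int D^{-1}d\pi^+$. Letting $\epsilon\to0$ shows that $\liminf TGL_0/\Delta\ge1$.

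In Lemma~\ref{lem:lower}, fix $K$ and take $M=\lceil K^2\bar n\rceil$. The integrand is at most $(1+C/K)\,w\,\E_\theta[\tau_1\wedge M]$. By monotonicity and \eqref{eq:stable}, the range $\theta\le\theta_0+\epsilon\delta$ contributes at most
\[
(1+C/K+o(1))\,e^{C\sqrt\epsilon}\,\Delta\,\E_{\theta_0}\tau_1 .
\]
By \eqref{eq:prior}, \eqref{eq:ratio} and \eqref{eq:trunc}, the rest contributes at most $CML_0e^{-c\epsilon^2\ell}\Delta\,\E_{\theta_0}\tau_1$. This is negligible because $ML_0\le CK^2\ell$. Use \eqref{eq:ratio} on the left of \eqref{eq:lower}, and let $\epsilon\to0$ and $K\to\infty$. We get $\limsup TGL_0/\Delta\le1$. This proves \eqref{eq:family}, and \eqref{eq:excess} then gives \eqref{eq:familylevel}.

\paragraph{Case 2: $\eta\to\sup\Theta$.} Now $\lambda\to b$, while $\delta$, $\Delta$ and $B(\theta_0,\eta)$ are bounded below. The slope $s<b$ of $(\theta_0,\eta)$ tends to $b$. If $\sup\Theta=\infty$, this is because $s$ is the average of $m$ over $[\theta_0,\eta]$. Otherwise $b=\infty$ and $\psi(\eta)\to\infty$.

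In either situation $\delta(S_k-sk)\to-\infty$ on $\{S_k<bk\}$. The laws of $(R_1,\ldots,R_k)$ under $\theta_0$ converge in total variation, so bounded convergence gives
\[
\Prob_\eta(S_k\le sk)=\E_{\theta_0}\big[e^{\delta(S_k-sk)};\,S_k\le sk\big]\to0 .
\]
By \eqref{eq:ladder} and the domination in \eqref{eq:ek}, $p\to1$.

Fix $\theta_1\in\Theta$. Since $\Prob_\theta(S_k=bk)=q(\theta)^k$, \eqref{eq:ladder} gives
\begin{equation}\label{eq:geom}
(1-q(\theta))\,\E_\theta\tau_1=\exp\Big\{\sum_{k\ge1}\frac{\Prob_\theta(sk<S_k<bk)}{k}\Big\}\to1\quad\text{uniformly in }\theta\le\theta_1 .
\end{equation}
To justify the limit, note that once $s\ge m(\theta_1)$, the likelihood of a sample with $S_k>sk$ increases on $\theta\le\theta_1$. The sum is therefore largest at $\theta_1$. There it tends to zero by Chernoff's bound and dominated convergence. In particular, \eqref{eq:ratio} gives $L_0\sim1-q(\theta_0)$.

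Let $Q=\Delta$ if $q\equiv0$, and $Q=\int g\,d\pi$ otherwise. Then $Q\ge\Delta$ and $Q\sim\omega\Delta/L_0$. So we must show that $TG\sim Q$.

If $q\equiv0$, Lemma~\ref{lem:upper} gives $TG\ge Q$ directly. Otherwise, $e_k(\theta,\theta')\ge q(\theta)^k$ for $\theta'>\theta$ by \eqref{eq:ek}, so $L_\gamma(\theta,\theta')\le1-\gamma q(\theta)$. Uniformly on $\theta\le\theta_1$, we have $(\lambda-m)/(1-\gamma q)\sim g$. Also $g$ is nonincreasing, since conditioning on $R_1<b$ yields another exponential family. For $\theta_1\ge\theta_0$ it follows that
\[
D\ge(1-o(1))\int_{\theta\le\theta_1}g\,d\pi\ge(1-o(1))\big(1-e^{-n_0I(\theta_1)}\big)Q .
\]
Letting $\theta_1\to\sup\Theta$, Lemma~\ref{lem:upper} gives $\liminf TG/Q\ge1$.

For the other direction, fix $K>2$ and $\epsilon>0$. Make the following choices in order, with $\theta_1,\theta_2>\theta_0$ and each inequality valid for all $n\ge n_0$ and $\mu\in\mathcal M$:
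\begin{itemize}
\item $\theta_2$ such that $K\bar n\,e^{-nI(\theta_2)}\le\epsilon$;
\item $K'$ such that $K\le\epsilon K'(1-q(\theta_2))$, and then $M=\lceil K'\bar n\rceil$;
\item $\theta_1$ such that $Me^{-nI(\theta_1)}\le\epsilon$.
\end{itemize}
Split the second term of \eqref{eq:lower} at $\theta_2$. Above $\theta_2$ use \eqref{eq:prior}. Below it use $\Prob_\theta(\tau_1>M)\le\E_{\theta_2}\tau_1/M$, together with \eqref{eq:geom} and \eqref{eq:w}. This term is eventually at most $C\epsilon\Delta$. Split the first term at $\theta_1$. By \eqref{eq:prior} and \eqref{eq:geom}, it is at most
\[
\epsilon\Delta+(1+o(1))\int\frac{(\lambda-m)^+}{1-q}\,d\pi\le\epsilon\Delta+(1+o(1))(Q+G).
\]
Since $p\to1$ and $G=o(TG)$, we obtain $(1-2/K)\limsup TG/Q\le1+C\epsilon$. As $K$ and $\epsilon$ are arbitrary, this proves \eqref{eq:family}.

\paragraph{The regime $n/\log T\to\infty$.} Lemma~\ref{lem:upper} and \eqref{eq:w} give
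\[
\frac\Delta T\le G\le\int_{\theta>\eta}(m-\mu)\,d\pi=\frac{e^{-\ell}}{nZ}\le2\Delta e^{-\ell}.
\]
So $I(\eta)\le\log(2T)/n\to0$. Thus $\delta\to0$ and Case 1 applies.

Put $x=\delta\sqrt{\psi''(\eta)}$. Both $e_k(\theta_0,\eta)$ and $2\Phi(-x\sqrt k/2)$ are $1-O(\delta\sqrt k)$ and at most $e^{-ck\delta^2}$. Since $s-\mu\sim\lambda-s\sim\psi''(\eta)\delta/2$, the Berry--Esseen theorem shows that their difference tends to zero uniformly for $k\delta^2\in[\epsilon,1/\epsilon]$. Summing with weights $1/k$ and letting $\epsilon\to0$ gives $L_0\sim x^2\nu(x)/2\sim x^2/2$. As $\Delta\sim\psi''(\eta)\delta$, the right side of \eqref{eq:familylevel} is asymptotic to $2n(1-\gamma)$. \qed

\section{Limitations and Open Problems}
The results require $H$ to be large. When $n$ is comparable to $T$, the index is not in the tail of the posterior, and the diffusion approximations of \citep{changlai,brezzilai,yao} are the appropriate tool. The error bound in \eqref{eq:level} decays only logarithmically, so the formula should not replace numerical computation at moderate horizons.

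Theorem~\ref{thm:family} has no rate, keeps $\mu$ in a compact set, and assumes conjugate priors. The upper bound does not use conjugacy, but the lower bound does through \eqref{eq:u}. It would be useful to know how irregular the tail of a prior can be before \eqref{eq:family} fails. Finally, this note concerns the index of one arm and makes no claim about the regret of a policy built on \eqref{eq:explicit}.

\begin{thebibliography}{99}
\bibitem{brezzilai} M. Brezzi and T. L. Lai. Optimal learning and experimentation in bandit problems. \emph{J. Econom. Dynam. Control}, 27:87--108, 2002.
\bibitem{changlai} F. Chang and T. L. Lai. Optimal stopping and dynamic allocation. \emph{Adv. Appl. Probab.}, 19:829--853, 1987.
\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.
\bibitem{gittins} J. C. Gittins and D. M. Jones. A dynamic allocation index for the sequential design of experiments. In \emph{Progress in Statistics}, pages 241--266. North-Holland, 1974.
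\bibitem{gutin} E. Gutin and V. F. Farias. Optimistic Gittins indices. In \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem{kaspi} H. Kaspi and A. Mandelbaum. L\'evy bandits: multi-armed bandits driven by L\'evy processes. \emph{Ann. Appl. Probab.}, 5:541--565, 1995.
\bibitem{kcg} E. Kaufmann, O. Capp\'e, and A. Garivier. On Bayesian upper confidence bounds for bandit problems. In \emph{Artificial Intelligence and Statistics}, 2012.
\bibitem{kelly} F. P. Kelly. Multi-armed bandits with discount factor near one: the Bernoulli case. \emph{Ann. Statist.}, 9:987--1001, 1981.
\bibitem{lairobbins} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6:4--22, 1985.
\bibitem{lattimore} T. Lattimore. Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. In \emph{Conference on Learning Theory}, 2016. arXiv:1511.06014.
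\bibitem{lorden70} G. Lorden. On excess over the boundary. \emph{Ann. Math. Statist.}, 41:520--527, 1970.
\bibitem{lorden77} G. Lorden. Nearly-optimal sequential tests for finitely many parameter values. \emph{Ann. Statist.}, 5:1--21, 1977.
\bibitem{russo} D. Russo. A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. arXiv:1904.04732, 2019.
\bibitem{siegmund} D. Siegmund. \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.
\bibitem{weber} R. Weber. On the Gittins index for multiarmed bandits. \emph{Ann. Appl. Probab.}, 2:1024--1033, 1992.
\bibitem{yao} Y.-C. Yao. Some results on the Gittins index for a normal reward process. \emph{IMS Lecture Notes Monogr. Ser.}, 52:284--294, 2006.
\end{thebibliography}

\appendix
\section{Omitted Technical Details}

\subsection{Proof of Lemma~\ref{lem:overshoot}}\label{app:overshoot}
For $\theta<\theta_0$ we have $\E_\theta\tau_2\le\E_{\theta_0}\tau_2$, so the claim follows from the case $\theta=\theta_0$. Assume then that $\theta_0\le\theta<\eta$, so that $w(\theta)=\Delta$.

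The walk $\lambda k-S_k$ has increments distributed as $Y=\lambda-R_1$, with positive mean. By Wald's identity, $(\lambda-m(\theta))\E_\theta\tau_2$ equals $A$ plus the expected overshoot. This overshoot is also that of the renewal process of strict ascending ladder heights. Lorden's inequality \citep{lorden70} bounds its mean by $\E_\theta J^2/\E_\theta J$, where $J$ is the first such height. It remains to show that this ratio is at most $C(1+\Delta)$.

Let $U(y)$ be the expected number of visits of the walk to $[-y,0]$ before it first becomes positive, counting time zero. By the duality lemma \citep[Section XII.2]{feller}, $U$ is the renewal function of the weak descending ladder heights. So it is finite, nondecreasing and subadditive. Conditioning on the position just before the first positive value gives
\[
\E_\theta J^j=\E_\theta\int_{[0,\infty)}\big((Y-y)^+\big)^j\,U(dy),\qquad j=1,2.
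\]
With $F(x)=\int_0^{x^+}U(y)\,dy$, it follows that
\[
\frac{\E_\theta J^2}{\E_\theta J}\le\frac{\E_\theta[YF(Y)]}{\E_\theta F(Y)}\le\frac{\E_{\theta_0}[YF(Y)]}{\E_{\theta_0}F(Y)} .
\]
In the second step $F$ is held fixed. The ratio is then nonincreasing in the parameter, because its derivative is minus the variance of $Y$ under the law weighted by $F(Y)$.

By compactness of $\mathcal M$, there is $c_0>0$ with $\Prob_{\theta_0}(R_1\le\mu-c_0)\ge c_0$. Let $y_0=\Delta+c_0$, so that $\E_{\theta_0}F(Y)\ge c_0F(y_0)$. Monotonicity gives $F(y_0)\ge(y_0/2)U(y_0/2)$, and subadditivity gives $U(y)\le(1+2y/y_0)U(y_0/2)$. Hence $F(y)\le2F(y_0)(y/y_0+y^2/y_0^2)$ for $y\ge0$. The last ratio is therefore at most
\[
\frac2{c_0}\,\E_{\theta_0}\Big[\frac{Y^2}{y_0}+\frac{|Y|^3}{y_0^2}\Big]\le C(1+\Delta),
\]
as required. \qed

\subsection{Justification of Remark~\ref{rem:finite}}\label{app:finite}
The proof of Lemma~\ref{lem:lower} uses only that $T\,\Prob_\theta(\tau=\infty)\le N_\tau(\theta)\le\E_\theta\tau$. It therefore applies unchanged to $N_\tau(\theta)=\E_\theta[\tau\wedge T]$.

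For the upper bound, put $\gamma'=1-\sqrt H/T$. By concavity, $t/T\le(1-(\gamma')^t)/(1-(\gamma')^T)$ for $0\le t\le T$. Lemma~\ref{lem:two}, applied to $\tau\wedge T$ with discount factor $\gamma'$, then gives
\[
\E_{\theta'}[\tau\wedge T]\le\frac{T\,L_{\gamma'}(\theta,\theta')}{1-e^{-\sqrt H}}\;\E_\theta[\tau\wedge T].
\]
So Lemma~\ref{lem:upper} holds with $L_{\gamma'}$ in place of $L_\gamma$, and with the right side of each inequality multiplied by $1-e^{-\sqrt H}$. This factor is absorbed in the error terms. The later estimates of $L_{\gamma'}$ need only that $\bar n(1-\gamma')=H^{-1/2}$ is at most one and tends to zero. The rest of the proofs of Theorems~\ref{thm:gauss} and~\ref{thm:family} is unchanged.

\end{document}
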